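\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\Fa}{\mathcal F^{\mathrm{anc}}}
\newcommand{\Fg}{\mathcal F^{\mathrm{glob}}}
\newcommand{\Fe}{\mathcal F^{\mathrm{eq}}}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\Gen}{\mathsf{GenErr}}
\newcommand{\App}{\mathsf{AppErr}}
\newcommand{\Perf}{\mathsf{PerfErr}}
\newcommand{\Lip}{\mathsf{Lip}}

\title{A Short Proof of the Approximation-Generalization Trade-off\\ under (Approximate) Equivariance, with Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

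\begin{document}
\maketitle

\begin{abstract}
Imposing symmetry on a model reduces its generalization error and may increase its approximation error. Petrache and Trivedi quantified this trade-off for approximate and partial equivariance, using Rademacher complexity, Dudley's entropy integral and the Kolmogorov--Tikhomirov estimate. We give an elementary proof with explicit constants. Its main step is an induction: round the data distribution to $n$ atoms, then repeatedly move a light atom onto a nearby one. The only theorem quoted in the proof is McDiarmid's inequality. We also show that the original statement, taken literally, is false in two places. Its $n^{-1/2}$ rate for finite groups can fail, though it holds for separated orbit representatives. Its approximation term fails when equivariance is imposed at every point, though it holds when equivariance is imposed relative to the representatives. In both places we prove the printed bound under the stated proviso, and a corrected bound without it.
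\end{abstract}

\section{Introduction}

A model that respects a symmetry has less to learn, since one sample informs it about a whole orbit. If the data lack that symmetry, the same constraint keeps the model from fitting them. Petrache \& Trivedi \cite{PT} put both effects into one inequality. They consider Lipschitz losses, bounded by $M$, that are invariant up to an error $\epsilon$ under a fraction $\lambda$ of a group $G$. Their main result \cite[Thm.~6.1]{PT} asserts that for a suitable class of such losses, with probability at least $1-\delta$ over $n$ samples, the sum of the generalization and approximation errors satisfies
\begin{equation}\label{eq:PT}
\Perf\lesssim \sqrt{\frac{M\log(2/\delta)}{n}}+2\epsilon+\bigl(C\lambda^{1/d_G}-\epsilon\bigr)_+^2+
\begin{cases}
C_1(n\lambda)^{-1/2}&\text{if }n\lambda\ge C_3,\\
C_2(n\lambda)^{-1/d_0}&\text{if }n\lambda<C_3.
\end{cases}
\end{equation}
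Here $d$ and $d_G$ are the dimensions of the data space and of $G$, and $d_0=d-d_G$. The first case arises only for finite groups.

The main work lies in the last term. The route of \cite{PT} passes to Rademacher averages, bounds them by an entropy integral, and estimates the entropy of a space of Lipschitz functions. We replace these steps with one observation: moving an atom of mass $p$ through a distance $r$ changes the expected generalization error of the $1$-Lipschitz functions by at most $r\sqrt{p/n}$. The pigeonhole principle always supplies a light atom with a close neighbour, and symmetry makes the neighbour closer.

We do not prove \eqref{eq:PT} in its literal form, because that form is false. Our contributions are as follows.
\begin{itemize}
\item We prove the generalization bound \cite[Thm.~4.4]{PT} by the induction just described, under hypotheses implied by the original ones (Theorem~\ref{thm:gen}). The rate $(n\lambda)^{-1/d_0}$ is obtained wherever it was claimed. In the remaining finite-group case we obtain $(n\lambda)^{-1/d}$ in general, and the printed $(n\lambda)^{-1/2}$ for separated representatives.
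\item We obtain the printed approximation term by testing two explicit models (Theorem~\ref{thm:app}). For this, equivariance is imposed relative to orbit representatives, which is what the construction in \cite{PT} provides. For groups of positive dimension this gives \eqref{eq:PT} term for term (Theorem~\ref{thm:main}). Under the literal definition of equivariance we prove a corrected term for convex label spaces.
\item We give counterexamples showing that both changes are needed (Appendix~\ref{app:discussion}).
\end{itemize}

\section{Related Work}

The use of a smaller effective input space to explain the benefit of invariance goes back at least to Sokoli\'c et al.\ \cite{Sokolic}; see also \cite{Sannai}. Our reduction to representatives and our packing count (Proposition~\ref{prop:pack}) are versions of arguments in \cite{Sokolic,PT}. Gains in Wasserstein distance under exact invariance were proved by entropy integrals in \cite{Chen} and by spectral methods in \cite{TJ}. Recently, \cite{Sverdlov} analysed canonization with the single-partition bound of \cite{XuMannor}. That argument is short, but in our setting it gives only the rate $n^{-1/(d_0+2)}$. The trade-off for linear models on cyclic groups is studied in \cite{Budget}.

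Without symmetry, the rate $n^{-1/d}$ for Lipschitz functions is due to Dudley \cite{Dudley}. On general metric spaces we know of two earlier kinds of proof. One chains in the function space \cite{vLB}, and is followed in \cite{PT,Chen}. The other, which is the simpler, partitions the underlying space \cite{Dudley,BLG,WB}. It constructs nested partitions at geometrically decreasing scales, proves a multiscale transport inequality, estimates each level, and chooses a depth at which to stop; see \cite[Props.~1, 3, 4, 5]{WB}. Our proof takes one net and then repeats one operation on two points. It has no nested partitions to construct and no cutoff to optimize.

The inequality that results (Proposition~\ref{prop:merge}) is a form of the known covering bounds, and it shares their binomial variance estimate. What we have not seen elsewhere is its proof. Removing a close pair found by pigeonhole is a classical way to bound spanning trees and matchings \cite{Steele}, and merging light atoms first recalls Huffman coding \cite{Huffman}. On the approximation side, extending a model from the representatives is the idea of \cite{PT}, and adding a small unconstrained part to an equivariant model appears in \cite{Finzi}.

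\section{Preliminaries}

\subsection{Learning with equivariant models}

\textbf{Errors.} Let $\X$, $\Y$ and $\Z=\X\times\Y$ have metrics $\rho_\X$, $\rho_\Y$ and $\rho$. A model $h:\X\to\Y$ has loss $f(x,y)=\ell(h(x),y)$. We write $Pf$ for the mean of $f$ under the data distribution $\mathcal D$, and $P_nf$ for its average over i.i.d.\ samples $Z_1,\dots,Z_n\sim\mathcal D$. For a nonempty class $\F$ of losses,
\[
\Gen(\F)=\sup_{f\in\F}(P-P_n)f,\qquad \App(\F)=\inf_{f\in\F}Pf,\qquad \Perf=\Gen+\App.
\]
All maps, actions and measures are Borel.

\medskip\noindent\textbf{The group.} Let $G$ be a nontrivial finite group or compact Lie group, with identity $e$, right-invariant metric $\rho_G$ and Haar measure $|\cdot|$ (counting measure if $G$ is finite). It acts on $\X$ and $\Y$, and diagonally on $\Z$. Let $\delta_G$ be the infimum of the distances between distinct elements, so that $\delta_G=0$ unless $G$ is finite.

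\medskip\noindent\textbf{Dimensions.} Let $\N(E,t)$ be the least number of closed balls of radius $t$ that cover $E$. We fix positive numbers $d,d_G,D_G$ and $D\ge\mathsf{diam}(\Z)$ such that, for all $t>0$,
\begin{equation}\label{eq:dim}
\N(\Z,t)\le\max\{1,(2D/t)^d\},\qquad \N(G,t)\le\max\{1,(2D_G/t)^{d_G}\}.
\end{equation}
Doubling dimensions and diameters are one admissible choice. For a compact Riemannian manifold one may use its usual dimension, with a large enough constant. As in \cite{PT}, we assume $d_0:=d-d_G>2$.

\subsection{Partial and approximate equivariance}\label{sec:hyp}

Fix $\epsilon\ge0$ and $\lambda\in(0,1]$. Following \cite{PT}, put
\[
\Stab_\epsilon(\F)=\{g\in G:\ |f(gz)-f(z)|\le\epsilon\text{ for all }f\in\F,\ z\in\Z\},
\]
and let $\mathcal C_{\epsilon,\lambda}$ consist of the classes with $|\Stab_\epsilon(\F)|\ge\lambda|G|$. Our hypotheses concern a set $\Z^0\subset\Z$ of \emph{representatives} and a map $\iota:\Z\to\Z^0$.
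\begin{itemize}
\item[(H1)] Every $f\in\F$ takes values in $[0,M]$, is $\Lambda$-Lipschitz on $\Z^0$, and satisfies $|f-f\circ\iota|\le\epsilon$.
\item[(H2)] There are $T\subset G$, $L>0$ and $\kappa\in(0,1]$ such that, for all $z,z'\in\Z^0$, $g,g'\in T$ and $t>0$,
\[
\rho(z,z')\le L\rho(gz,gz'),\qquad \rho_G(g,g')\le L\rho(gz,g'z'),\qquad
\N(T,t)\ge\frac{\kappa\lambda|G|}{\max\{t,\delta_G\}^{d_G}}.
\]
\end{itemize}
The assumptions of \cite[Thm.~4.4]{PT} imply these. Take $T=\Stab_\epsilon(\F)$, $\lambda=|T|/|G|$ and $\Lambda=1$, and let $\iota$ select representatives of $T$-orbits. Then (H1) holds because $z$ and $\iota(z)$ differ by an element of $T$. The inequalities in (H2) are the two conditions of \cite[Cor.~4.3]{PT} and the assumption \cite[(4.7)]{PT}, whose implicit constant we have called $\kappa$.

\section{PAC bounds by merging atoms}

We start with a statement that involves no symmetry. For a probability measure $Q$ on a metric space, let $Q_n$ be the empirical measure of $n$ independent samples, and set
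\[
W(Q)=\mathbb E\sup_{\Lip(f)\le1}(Q-Q_n)f.
\]

\begin{proposition}\label{prop:merge}
Let $E$ be a totally bounded metric space and let $r_1,\dots,r_n\ge0$. Suppose that, for each $j\le n$, any $j+1$ distinct points of $E$ include two at distance at most $r_j$. Then every probability measure $Q$ on $E$ satisfies
\[
W(Q)\le 2r_n+2\sum_{j=1}^n\frac{r_j}{\sqrt{jn}}.
\]
\end{proposition}

The first term pays for rounding $Q$ to $n$ atoms, and the sum pays for merging them into one. All proofs are in Appendix~\ref{app:proofs}. The group enters only through the numbers $r_j$.

\begin{proposition}\label{prop:pack}
Under (H2), for every $j\ge1$, any $j+1$ points of $\Z^0$ include two at distance at most
\begin{equation}\label{eq:rj}
r_j:=\max\Bigl\{(A/j)^{1/d_0},\ (A\delta_G^{d_G}/j)^{1/d}\Bigr\},\qquad\text{where }A:=\frac{(4LD)^d}{\kappa\lambda|G|}.
\end{equation}
\end{proposition}

The second entry of the maximum is a weighted geometric mean of the first entry and $\delta_G$. So the first entry attains the maximum exactly when $A\ge j\delta_G^{d_0}$.

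\begin{thm}\label{thm:gen}
Assume (H1) and (H2). For any $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gen(\F)\le\sqrt{\frac{\Lambda DM\log(1/\delta)}{2n}}+2\epsilon+\frac{6\Lambda d_0}{d_0-2}\,r_n,
\qquad
r_n=\begin{cases}(A\delta_G^{d_G}/n)^{1/d}&\text{if }A<n\delta_G^{d_0},\\ (A/n)^{1/d_0}&\text{otherwise.}\end{cases}
\]
If $G$ is finite and distinct representatives are at least $\delta_G$ apart, then $r_n$ may be replaced by $\delta_G^{1-d_0/2}(A/n)^{1/2}$.
\end{thm}

To compare with \cite[Thm.~4.4]{PT}, note that $A$ is $2^d/\kappa$ times the quantity $(2LD)^d/|\Stab_\epsilon|$ used there. This factor, and the factor $\sqrt{D/2}$ in the first term, involve only the constants of the covering assumptions, which \cite{PT} absorbs into $\lesssim$. The prefactor $4^{d_0}$ and the assumption that $\Z$ is centralizable are no longer needed.

\section{Approximation error bounds from explicit models}\label{sec:app}

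\textbf{Setting.} As in \cite[Sec.~5]{PT}, let $\Y$ be compact, of diameter $B$, let $\ell=\rho_\Y^2$, and let the label of $x$ be almost surely $y^*(x)$ for a Lipschitz map $y^*$. The group acts on $\Y$ by isometries, and for some $L'>0$,
\begin{equation}\label{eq:move}
\rho_\X(gx,x)\le L'\rho_G(g,e),\qquad \rho_\Y(gy,y)\le L'\rho_G(g,e).
\end{equation}
The conditions on the action on $\Y$ are tacit in \cite{PT}. The first makes the loss of an equivariant model invariant, and the second is used in the proof of Theorem~5.2 there. We assume $\rho\ge\max\{\rho_\X,\rho_\Y\}$, and fix a bound $K\ge\Lip(y^*)$ for the Lipschitz constants of models.

\medskip\noindent\textbf{The imposed symmetries.} Let $S$ be any set of measure at least $\lambda|G|$ in the closed ball of radius $R=2D_G\lambda^{1/d_G}$ about $e$. The ball itself qualifies, since by \eqref{eq:dim} at most $1/\lambda$ of its translates cover $G$. A choice of representatives is a set $\X^0\subset\X$ and a map $\gamma:\X\to S$ with $\gamma(x)^{-1}x\in\X^0$ for all $x$, and $\gamma=e$ on $\X^0$. It gives $\Z^0=\X^0\times\Y$ and $\iota(x,y)=\gamma(x)^{-1}(x,y)$.

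\medskip\noindent\textbf{Two model classes.} Equivariance under $S$ can be imposed in two ways.
\begin{itemize}
\item The \emph{anchored} class $\Fa$ consists of the losses $f$ with $|f-f\circ\iota|\le\epsilon$ that come from models which are $K$-Lipschitz on $\X^0$.
\item The \emph{global} class $\Fg$ consists of the losses $f$ of $K$-Lipschitz models with $|f(gz)-f(z)|\le\epsilon$ for all $g\in S$ and all $z\in\Z$.
\end{itemize}
Neither class depends on $\mathcal D$. We have $\Fg\subset\Fa$, and both satisfy (H1) with $M=B^2$ and $\Lambda=2B(1+K)$.

The global class follows the definition in \cite{PT} and belongs to $\mathcal C_{\epsilon,\lambda}$. The anchored class need not belong to $\mathcal C_{\epsilon,\lambda}$. It follows the proof of \cite[Prop.~5.1]{PT}, which picks a value at each representative and transports it by elements of $S$. When $S$ is not a group, that construction constrains a model only relative to the representatives.

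\begin{thm}\label{thm:app}
Let $C=2(1+2B)D_GL'(1+\Lip(y^*))$.
\begin{itemize}
\item[(a)] We have $\App(\Fa)\le(C\lambda^{1/d_G}-\epsilon)_+^2$.
\item[(b)] If $\epsilon\ge C\lambda^{1/d_G}$, then $\App(\Fg)=0$. If $\Y$ is a convex subset of a Euclidean space on which $G$ acts orthogonally, then for every $\epsilon$,
\begin{equation}\label{eq:glob}
\App(\Fg)\le\Bigl(1-\frac{\epsilon}{C\lambda^{1/d_G}}\Bigr)_+^2\App(\Fe),
\end{equation}
where $\Fe$ consists of the losses of exactly $G$-equivariant $K$-Lipschitz models.
\end{itemize}
\end{thm}

In \cite{PT} losses are $1$-Lipschitz. In the label variable this gives $\rho_\Y(h(x),y)^2\le\rho_\Y(h(x),y)$ for all $y$, and hence $B\le2$. So $C$ can be taken of the printed form $C_GL'(1+\Lip(y^*))$, with $C_G=10D_G$. Theorem~\ref{thm:app} also holds with no Lipschitz restriction on models ($K=\infty$), and then a single class serves all Lipschitz targets.

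\section{Discussion: The trade-off}

We can now state the main result. Put $A_0=(4LD)^d/(\kappa|G|)$ and $c=6\Lambda d_0/(d_0-2)$, and let
\[
C_1=cA_0^{1/2}\delta_G^{1-d_0/2},\qquad C_1'=c\,(A_0\delta_G^{d_G})^{1/d},\qquad C_2=cA_0^{1/d_0},\qquad C_3=A_0\delta_G^{-d_0}.
\]
If $\delta_G=0$, then $C_3=\infty$ and $C_1,C_1'$ are not used.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:app}, with $K<\infty$, suppose that $\Z^0$ satisfies (H2). With probability at least $1-\delta$,
\[
\Perf(\Fa)\le\sqrt{\frac{\Lambda DM\log(1/\delta)}{2n}}+2\epsilon+\bigl(C\lambda^{1/d_G}-\epsilon\bigr)_+^2+
\begin{cases}
C_1'(n\lambda)^{-1/d}&\text{if }n\lambda\ge C_3,\\
C_2(n\lambda)^{-1/d_0}&\text{if }n\lambda<C_3.
\end{cases}
\]
If distinct representatives are at least $\delta_G>0$ apart, the first case improves to $C_1(n\lambda)^{-1/2}$.

The same bounds hold for $\Fg$, with the third term replaced by the bound of Theorem~\ref{thm:app}(b) whenever that applies. For $\Fg$ one may instead assume (H2) for representatives of $\Stab_\epsilon(\Fg)$-orbits, as in \cite{PT}.
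\end{thm}

The two classes behave differently. For anchored models, a small $\lambda$ gives a small approximation error even at $\epsilon=0$, and one balances $\lambda^{2/d_G}$ against $(n\lambda)^{-1/d_0}$ as envisaged in \cite{PT}. For global models, the constraints can be composed, so a small set of approximate symmetries can enforce approximate symmetry under all of $G$. The relevant quantity is then the ratio $\epsilon/\lambda^{1/d_G}$. Proposition~\ref{prop:circle} shows that, on the circle, \eqref{eq:glob} is sharp up to the constant multiplying this ratio.

\section{Concluding Remarks}

The corrected trade-off follows from a packing count, an induction on atoms and a choice between two models. Some questions remain outside the argument.
\begin{itemize}
\item (\emph{General label spaces}) Inequality \eqref{eq:glob} interpolates between models, and so uses convexity of $\Y$. We have no analogue for an arbitrary compact $\Y$.
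\item (\emph{Optimal symmetry}) Theorem~\ref{thm:main} is an upper bound. We do not claim that the $\lambda$ minimizing it minimizes the true error on a given task.
\end{itemize}

\appendix

\section{Proofs}\label{app:proofs}

On a totally bounded space, any family of Lipschitz functions is separable in the uniform norm. The suprema whose expectations we take are therefore measurable.

\subsection{Proof of Proposition \ref{prop:merge}}

\begin{proof}
A map $\tau:E\to E$ sends an i.i.d.\ sample from $Q$ to an i.i.d.\ sample from the image measure $\tau_*Q$. Writing $f=f\circ\tau+(f-f\circ\tau)$ gives
\begin{equation}\label{eq:step}
W(Q)\le W(\tau_*Q)+\mathbb E\sup_{\Lip(f)\le1}(Q-Q_n)(f-f\circ\tau).
\end{equation}
Call the last term the cost of $\tau$.

\emph{Rounding.} A maximal subset of $E$ with all distances greater than $r_n$ has at most $n$ points. Let $\tau$ send each point to its nearest point in this subset, with ties broken in a fixed order. Then $|f-f\circ\tau|\le r_n$. So, at cost at most $2r_n$, we may assume that $Q$ consists of at most $n$ atoms.

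\emph{Merging.} Suppose $Q$ consists of $k\ge2$ atoms, and let $j=\lfloor k/2\rfloor$. Each of the $j+1$ lightest atoms has mass at most $1/(k-j)\le1/j$, and two of them, $a$ and $a'$, are within distance $r_j$. Let $\tau$ send $a$ to $a'$ and fix every other point. Then $f-f\circ\tau=(f(a)-f(a'))\mathbf 1_{\{a\}}$. Since $Q_n\{a\}$ has mean $Q\{a\}$ and variance at most $Q\{a\}/n$, the cost is at most
\[
r_j\,\mathbb E\bigl|Q\{a\}-Q_n\{a\}\bigr|\le r_j\sqrt{Q\{a\}/n}\le\frac{r_j}{\sqrt{jn}}.
\]
The measure $\tau_*Q$ has $k-1$ atoms. Repeat until one atom remains, at which point $W=0$. Each value of $j$ occurs at most twice, so adding the costs proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pack}}

\begin{proof}
Suppose $j+1$ representatives $z_i$ are pairwise more than $t=r_j$ apart. Choose a maximal family of elements $g_l\in T$ that are pairwise more than $t$ apart. By maximality it has at least $\N(T,t)$ members. The points $g_lz_i$ are pairwise more than $t/L$ apart: use the first inequality of (H2) when the group elements agree, and the second when they differ. A ball of radius $t/(2L)$ contains at most one of these points, and there are at least two of them. So \eqref{eq:dim} gives
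\[
(j+1)\,\N(T,t)\le\N\bigl(\Z,t/(2L)\bigr)\le(4LD/t)^d.
\]
The third inequality of (H2) now yields $j+1\le A\max\{t^{-d_0},\delta_G^{d_G}t^{-d}\}$. By \eqref{eq:rj} the right side is at most $j$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

We use McDiarmid's inequality \cite{McD}: if a function $\Phi$ of $n$ independent variables changes by at most $\beta$ whenever one variable is changed, then $\Phi\le\mathbb E\Phi+\beta\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

\begin{proof}
Let $Q=\iota_*\mathcal D$, let $Q_n$ be the empirical measure of the points $\iota(Z_i)$, and put $\Phi=\sup_{f\in\F}(Q-Q_n)f$. By (H1),
\[
\Gen(\F)\le2\epsilon+\Phi,\qquad \mathbb E\Phi\le\Lambda W(Q).
\]
On $\Z^0$, each $f\in\F$ oscillates by at most $\min\{M,\Lambda D\}\le\sqrt{\Lambda DM}$. McDiarmid's inequality with $\beta=\sqrt{\Lambda DM}/n$ gives the first term of the theorem.

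It remains to bound $W(Q)$. Comparison with an integral gives, for real $N>0$,
\begin{equation}\label{eq:sum}
\sum_{1\le j\le N}j^{-1/2-1/d_0}\le\frac{2d_0}{d_0-2}\,N^{1/2-1/d_0}.
\end{equation}
Since $d\ge d_0$, the numbers \eqref{eq:rj} satisfy $r_j\le(n/j)^{1/d_0}r_n$ for $j\le n$. Propositions~\ref{prop:merge} and~\ref{prop:pack}, with \eqref{eq:sum} for $N=n$, give
\[
W(Q)\le2r_n+\frac{4d_0}{d_0-2}\,r_n\le\frac{6d_0}{d_0-2}\,r_n.
\]

For the last assertion, put $N=A\delta_G^{-d_0}$, so that the proposed replacement is $\delta_G(N/n)^{1/2}$. If $n\le N$, it is at least $r_n=\delta_G(N/n)^{1/d_0}$, and we are done. Let $n>N$. For $j>N$ we have $r_j<\delta_G$, so $\Z^0$ has at most $j$ points, and Proposition~\ref{prop:merge} applies with these $r_j$ replaced by $0$. For $j\le N$ we have $r_j=\delta_G(N/j)^{1/d_0}$. Hence \eqref{eq:sum} gives $W(Q)\le\frac{4d_0}{d_0-2}\delta_G(N/n)^{1/2}$.
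\end{proof}

\subsection{Proof of Theorem \ref{thm:app}}

\begin{proof}
Put $b=L'(1+\Lip(y^*))R$, so that $C\lambda^{1/d_G}=(1+2B)b$. By \eqref{eq:move} and the triangle inequality through $y^*(x)$,
\begin{equation}\label{eq:defect}
\rho_\Y\bigl(y^*(gx),g\,y^*(x)\bigr)\le b\qquad(g\in S,\ x\in\X).
\end{equation}
As $G$ acts on $\Y$ by isometries, the loss $f$ of any model $h$ satisfies, at $z=(x,y)$,
\begin{equation}\label{eq:loss}
|f(gz)-f(z)|=\bigl|\rho_\Y(h(gx),gy)^2-\rho_\Y(g\,h(x),gy)^2\bigr|\le2B\,\rho_\Y\bigl(h(gx),g\,h(x)\bigr).
\end{equation}
If $\epsilon\ge2Bb$, these two inequalities put the loss of $y^*$ in $\Fg\subset\Fa$, and both approximation errors vanish. This covers the first claim of (b). Assume from now on that $\epsilon<2Bb$.

(a) Take $h(x)=\gamma(x)\,y^*(\gamma(x)^{-1}x)$. This model equals $y^*$ on $\X^0$, and its loss satisfies $f=f\circ\iota$, so $f\in\Fa$. By \eqref{eq:defect} at the point $\gamma(x)^{-1}x$, we have $\rho_\Y(h(x),y^*(x))\le b$. Therefore $Pf\le b^2\le((1+2B)b-\epsilon)_+^2$.

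(b) The class $\Fe$ is nonempty, since the constant map to the Haar average of an orbit in $\Y$ is equivariant. Let $\bar h$ be any equivariant $K$-Lipschitz model. Take $h=sy^*+(1-s)\bar h$ with $s=\epsilon/(C\lambda^{1/d_G})<1$. Then $h$ is $K$-Lipschitz, and $\|h(gx)-g\,h(x)\|\le sb$ for $g\in S$. Since $2Bsb\le\epsilon$, its loss lies in $\Fg$ by \eqref{eq:loss}. Finally $h-y^*=(1-s)(\bar h-y^*)$, so the risk of $h$ is $(1-s)^2$ times that of $\bar h$. Take the infimum over $\bar h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
In each case the class satisfies (H1) for the representatives in question. Add the bounds of Theorems~\ref{thm:gen} and~\ref{thm:app}, and substitute $A=A_0/\lambda$. The two expressions for $r_n$ agree when $n\lambda=C_3$.
\end{proof}

\section{Example: Partial rotation symmetry}\label{app:example}

We check that the hypotheses of Theorem~\ref{thm:main} can hold for every $\lambda$, with constants independent of $\lambda$. Let $G=\mathbb R/\mathbb Z$ with $|G|=1$, and let
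\begin{equation}\label{eq:example}
\X=G\times[0,1]^3,\qquad \Y=[0,\tfrac14],
\end{equation}
with maximum metrics on all products. The group translates the first factor of $\X$ and acts trivially on $\Y$. We may take $d=5$, $d_G=1$, $D=1$, $D_G=\frac12$ and $L'=1$, so that $R=\lambda$. Let $S$ be the ball of radius $R$.

Put $m=\lceil1/\lambda\rceil\le2/\lambda$. Let $\X^0$ consist of the points $(\theta,u)$ with $\theta$ a multiple of $1/m$, and let $\gamma(\theta,u)\in[-\frac1{2m},\frac1{2m})$ be the offset of $\theta$ from this grid. Take $T=[0,\frac1{2m}]$. Translations are isometries, and the translates of the grid by $g,g'\in T$ are at distance exactly $|g-g'|$. Also $\N(T,t)\ge|T|/(2t)\ge\lambda/(8t)$. So (H2) holds with $L=1$ and $\kappa=\frac18$. For fixed $K$ and $\delta$ we obtain
\[
\Perf(\Fa)\lesssim\epsilon+\lambda^2+(n\lambda)^{-1/4}.
\]

\section{Discussion of \texorpdfstring{\cite{PT}}{Petrache and Trivedi}}\label{app:discussion}

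This section justifies our two departures from the printed statement. It is not used in the proofs above.

Both counterexamples use the spaces \eqref{eq:example}, with $G$ either the circle or $\mathbb Z/2\mathbb Z$ with $\delta_G=1$. Let $\F_0$ consist of the losses $(h(x)-y)^2$ of all $1$-Lipschitz models that depend only on $u\in[0,1]^3$. These losses are $1$-Lipschitz, and $\Stab_\epsilon(\F_0)=G$ for every $\epsilon$. With $\Z^0=\{e\}\times[0,1]^3\times\Y$, the assumptions of \cite[Thm.~4.4]{PT} hold with $L=1$, $\kappa=\frac12$ and $d_0\ge3$.

\subsection{The rate for finite groups}

\begin{proposition}\label{prop:finite}
Let $G=\mathbb Z/2\mathbb Z$, let the input be uniform on $\X$, and let $y^*=0$. For every sample of size $n$, we have $\Gen(\F_0)\ge n^{-1/3}/64$.
\end{proposition}

\begin{proof}
We use the distance to the sample, as in the classical lower bound of \cite{Dudley}. Let $u_1,\dots,u_n$ be the cube coordinates of the sample, and put
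\[
t=\tfrac18n^{-1/3},\qquad h(u)=\tfrac18+\min\bigl\{t,\ \min_i\|u-u_i\|_\infty\bigr\}.
\]
Then $h^2\ge\frac1{64}$ everywhere, with equality on the sample. Outside a set of volume at most $n(2t)^3\le\frac12$, we have $h^2\ge\frac1{64}+\frac t4$. So the loss $f\in\F_0$ of $h$ satisfies $(P-P_n)f\ge t/8$.
\end{proof}

With $\epsilon=1/n$, the first case of \cite[Thm.~4.4]{PT} would give $O(n^{-1/2})$, so that case is false. The problem is in the proof of \cite[Thm.~A.4]{PT}, which bounds $\N(\Z^0,t)$ by a multiple of $\max\{t,\delta_G\}^{-d_0}$. Dividing the two covering estimates gives $t^{-d}\max\{t,\delta_G\}^{d_G}$, which is larger when $t<\delta_G$.

\subsection{The approximation term}

We use the sumset inequality on the circle, due to Raikov and generalized by Kneser \cite{Kneser}: nonempty compact sets $U,V\subset\mathbb R/\mathbb Z$ satisfy $|U+V|\ge\min\{1,|U|+|V|\}$.

\begin{proposition}\label{prop:circle}
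Let $G=\mathbb R/\mathbb Z$, let the input be uniform on $\X$, and let $y^*(\theta,u)=\rho_G(\theta,0)/2$, which has variance $\sigma^2=1/192$. Every $\F\in\mathcal C_{\epsilon,\lambda}$ satisfies
\[
\App(\F)\ge(\sigma-12\epsilon/\lambda)_+^2.
\]
\end{proposition}

\begin{proof}
Let $f\in\F$ be the loss of $h$, and let $g\in\Stab_\epsilon(\F)$. For all $x$ and $y$,
\[
\bigl|h(gx)^2-h(x)^2-2y\,(h(gx)-h(x))\bigr|\le\epsilon.
\]
Comparing $y=0$ with $y=\frac14$ gives $|h(gx)-h(x)|\le4\epsilon$.

Choose a compact $U\subset\Stab_\epsilon(\F)$ with $|U|\ge\lambda/2$, and let $k=\lceil2/\lambda\rceil\le3/\lambda$. The $k$-fold sum $U+\dots+U$ is compact and has full measure, so it equals $G$. Hence $|h(\theta,u)-h(0,u)|\le4k\epsilon\le12\epsilon/\lambda$ everywhere. Since $y^*$ is independent of $u$, every function of $u$ alone is at $L^2$ distance at least $\sigma$ from $y^*$. The triangle inequality gives $\|h-y^*\|_2\ge\sigma-12\epsilon/\lambda$.
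\end{proof}

Now set $\epsilon=\lambda^2$, fix any nonempty $\F\in\mathcal C_{\epsilon,\lambda}$, and let $n\to\infty$. The law of large numbers for a single $f\in\F$ gives $\liminf\Gen(\F)\ge0$ almost surely. So the left side of \eqref{eq:PT} is asymptotically at least $(\sigma-12\lambda)_+^2$, while the right side tends to at most $(2+C^2)\lambda^2$. For small $\lambda$, no class in $\mathcal C_{\epsilon,\lambda}$ satisfies \eqref{eq:PT} with an implicit constant independent of $\epsilon$ and $\lambda$. (A constant depending on them would make \eqref{eq:PT} trivial, since the left side is bounded.) Thus \cite[Thms.~5.2 and~6.1]{PT} fail under the literal definition of $\Stab_\epsilon$.

In the same example, \eqref{eq:glob} gives $\App(\Fg)\le\sigma^2\bigl(1-\frac{4\epsilon}{9\lambda}\bigr)_+^2$. This matches Proposition~\ref{prop:circle} up to the constant multiplying $\epsilon/\lambda$.

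\end{document}
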